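# Long-step potential reduction for products of small cones in deterministic matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider conic problems with $n$ variables over a product of cones of bounded dimension, each having a logarithmically homogeneous self-concordant barrier with bounded parameter. The cones need not be symmetric, and the dual barriers are never evaluated. We present a deterministic method which, started near the central path, reduces the duality gap to an $\epsilon$-fraction of its initial value in $O(\ln\frac1\epsilon)$ iterations. An iteration computes one projection matrix and then makes $O(n\ln n)$ updates of single blocks. In exact real arithmetic, with an oracle for the barrier derivatives, the total cost is $O((n^\omega+n^2\ln n)\ln\frac1\epsilon)$, where $O(n^\omega)$ is the cost of matrix multiplication. If only a bound on an optimal solution is known, we find an almost feasible and almost optimal point, with $\ln\frac n\epsilon$ in place of $\ln\frac1\epsilon$. To our knowledge, a bound $n^{\omega+o(1)}$ valid for every possible value of $\omega$ was known only for linear programming, and only for a randomized method.

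**Keywords:** conic problems, separable optimization, nonsymmetric cones, linear programming, potential-reduction methods, long steps, arithmetic complexity.

## 1 Introduction

**Motivation.** Many separable convex problems can be written in conic form over a product of low-dimensional cones. Examples are linear, second-order cone and geometric programming, entropy maximization, and $\ell_p$ and logistic regression. Several of these cones are not symmetric. For such problems Nesterov [12, 13] developed primal-dual methods based on a *lifting* of a primal point to a primal-dual pair. They need $O(\sqrt\nu\ln\frac1\epsilon)$ Newton steps, where $\nu$ is the barrier parameter.

Paper [13] ends with an observation on the parameter $\rho$ of its potential function. If $\rho$ is raised from $\sqrt\nu$ to $\nu/2$, a single lifting lowers the potential by an amount of order $\nu$. This should pay off when the correction stage is cheap, but no complexity estimate was obtained. We show that for products of small cones the correction stage can always be made cheap. With $\rho=\nu/2$, our method lowers the potential by at least $\nu/3$ per iteration. Apart from one projection matrix, an iteration costs as much as $O(\ln n)$ dense matrix-vector products.

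Let us compare this with the known bounds, omitting the accuracy and factors $n^{o(1)}$. Cohen, Lee and Song [2] solve linear programs in expected time $n^\omega+n^{2.5-\alpha/2}+n^{2+1/6}$, where $\alpha$ is the dual exponent of matrix multiplication. Van den Brand [1] obtained the same bound deterministically. Lee, Song and Zhang [7] obtained it for products of low-dimensional convex sets by a randomized method. For linear programs the last term was lowered to $n^{2+1/18}$ in [4]. All these are short-step methods which maintain an inverse matrix. Their additional terms are dominated at the established values of the exponents, but not if $\omega$ is close to 2.

Very recently, Jiang, Kyng and Zöcklein [3] removed the additional terms for linear programming. Their method computes one projector per long step. It then returns to the central path by $\tilde O(n^2)$ random coordinate steps, implemented with data structures in expected time $O(n^2\ln^4n)$. This is the closest work to ours. The fixed projector, the $\ell_1$-estimate derived from primal-dual orthogonality, and the use of mirror descent on a fixed-point residual all appear there.

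Our method is deterministic, needs no data structures, and works for arbitrary small cones. It rests on two new elements.

- We do not return to the central path. We average the lifted points, and use a convex neighborhood which is defined for every cone and absorbs the error of this average.
- A block of size $w$ is recomputed only when its error may have reached order $\sqrt w$. One inequality then controls both the accumulated error and the number of updates, which is $O(n\ln n)$.

The other ingredients are classical. Our residual is that of the Douglas–Rachford splitting [9]; a splitting method was applied to barrier subproblems in [8]. Mirror descent with a power of logarithmic order goes back to [10], and postponed updates go back to [5].

**Contents.** Section 2 introduces the neighborhood. In Section 3 we define a lifting in a frozen metric and prove the main inequality. Section 4 describes the method and gives its complexity (Theorem 2). In Section 5 we remove the need for a feasible starting point and extend the method to monotone complementarity problems.

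**Notation and generalities.** Let $K=K_1\times\dots\times K_N\subset R^n$ be a product of proper cones, with dual cone $K^*$. The $i$th block of a vector $h$ is $h_i$. Each $K_i$ has a logarithmically homogeneous self-concordant barrier $F_i$ with parameter $\nu_i\ge1$. Put

$$F(u)=\sum_iF_i(u_i),\qquad \nu=\sum_i\nu_i,\qquad \vartheta=\max_i\nu_i,\qquad d=\max_i\dim K_i .$$

We write $\|\cdot\|$ for the Euclidean norm, $\|h\|_1=\sum_i\|h_i\|$, and $\|h\|_\infty=\max_i\|h_i\|$. The local norm is $\|h\|_u=\langle F''(u)h,h\rangle^{1/2}$, and its dual is $\|\cdot\|_u^*$.

The following facts can be found in [11, 14]. They hold for $F$ and for each $F_i$. For $u\in\operatorname{int}K$ and $\tau>0$,

$$F'(\tau u)=\tfrac1\tau F'(u),\quad F''(\tau u)=\tfrac1{\tau^2}F''(u),\quad F''(u)u=-F'(u),\quad \langle F'(u),u\rangle=-\nu. \tag{1.1}$$

The primal and dual Dikin ellipsoids lie in the cones:

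$$u+h\in K,\qquad -F'(u)+F''(u)h\in K^*\qquad\text{if }\|h\|_u\le1. \tag{1.2}$$

Consequently,

$$\|k\|_u\le\langle-F'(u),k\rangle\quad(k\in K),\qquad \|a\|_u^*\le\langle a,u\rangle\quad(a\in K^*). \tag{1.3}$$

The dual barrier $F_*(s)=\max_u\{-\langle s,u\rangle-F(u)\}$ appears only in the analysis. The functions $F$ and $F_*$ do not increase along directions from $K$ and $K^*$ respectively. Moreover,

$$\Omega(x,s)\stackrel{\rm def}{=}F(x)+F_*(s)+\nu\ln\tfrac{\langle s,x\rangle}{\nu}+\nu\ \ge\ 0, \tag{1.4}$$

with equality if $s=-\mu F'(x)$ for some $\mu>0$.

If a self-concordant function has Newton decrement $\lambda<1$ at some point, then the full Newton step is feasible, and the new decrement satisfies

$$\lambda_+\le\left(\tfrac{\lambda}{1-\lambda}\right)^2. \tag{1.5}$$

We count exact arithmetic operations, comparisons and square roots. One *oracle call* returns $F_i'$ and $F_i''$ at an interior point of one block. We denote by $\omega\ge2$ any number such that two $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Block elimination inverts a positive definite matrix at the same cost [15].

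## 2 Wide neighborhood of the central path

Let $A:R^n\to R^m$ be surjective. We study the problems

$$f^*=\min_x\{\langle c,x\rangle:\ Ax=b,\ x\in K\},\qquad \max_{s,y}\{\langle b,y\rangle:\ s+A^Ty=c,\ s\in K^*\}. \tag{2.1}$$

Denote by $\mathcal L$ the affine space of pairs $z=(x,s)$ such that $Ax=b$ and $s+A^Ty=c$ for some $y$. On this space $\langle s,x\rangle=\langle c,x\rangle-\langle b,y\rangle$ is the duality gap, and

$$\langle s-s',x-x'\rangle\ge0,\qquad (x,s),\ (x',s')\in\mathcal L. \tag{2.2}$$

In fact equality holds, but we use only the inequality. It implies that $\langle s,x\rangle$ is a convex function on $\mathcal L$.

For $\mu>0$ define the convex set

$$\mathcal C(\mu)=\operatorname{conv}\{(u,-\mu F'(u)):\ u\in\operatorname{int}K\}+K\times K^* .$$

By (1.1),

$$\tau\,\mathcal C(\mu)=\mathcal C(\tau^2\mu),\qquad\tau>0. \tag{2.3}$$

Our neighborhood is

$$\mathcal N(\mu)=\left\{(x,s)\in\mathcal L\cap\mathcal C(\mu):\ \langle s,x\rangle\le\tfrac54\nu\mu\right\}.$$

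It contains the point of the central path with $s=-\mu F'(x)$. For the nonnegative orthant, $\mathcal C(\mu)$ consists of the positive pairs with all $x_is_i\ge\mu$, so we recover the one-sided neighborhood of [6]. The method never has to test membership in $\mathcal C(\mu)$.

**Lemma 1.** *If $(x,s)\in\mathcal C(\mu)$, then*

$$0\le\Omega(x,s)\le\nu\ln\tfrac{\langle s,x\rangle}{\nu\mu}, \tag{2.4}$$

$$s+\tfrac\mu\vartheta F'(x)\in K^*. \tag{2.5}$$

**Proof:** The function $F(x)+F_*(s)$ equals $-\nu-\nu\ln\mu$ at all pairs $(u,-\mu F'(u))$. It is convex and does not increase along $K\times K^*$. Hence it is at most $-\nu-\nu\ln\mu$ on $\mathcal C(\mu)$, which gives (2.4).

Fix a block $i$ and vectors $k\in K_i$, $a\in K_i^*$. Consider the set of pairs $(x',s')\in K\times K^*$ with

$$\langle a,x_i'\rangle\,\langle s_i',k\rangle\ge\mu\langle a,k\rangle .$$

This set is convex and is preserved by adding elements of $K\times K^*$. It contains every pair $(u,-\mu F'(u))$, because

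$$\langle a,k\rangle\le\|a\|_{u_i}^*\|k\|_{u_i}\stackrel{(1.3)}{\le}\langle a,u_i\rangle\,\langle-F_i'(u_i),k\rangle .$$

Therefore it contains $(x,s)$. Choosing $a=-F_i'(x_i)$, we get $\nu_i\langle s_i,k\rangle\ge\mu\langle-F_i'(x_i),k\rangle$ for all $k\in K_i$. Since $\nu_i\le\vartheta$, inclusion (2.5) follows. □

The lifting of [12, 13] gives a way to enter the neighborhood. Let $u$ be strictly primal feasible. Suppose that the Newton direction $\delta$ of $t\langle c,\cdot\rangle+F$ on the primal affine space satisfies $\|\delta\|_u\le\beta=\frac1{18}$. The lifted pair

$$x=u-\delta,\qquad s=\tfrac1tF''(u)x$$

belongs to $\mathcal L$ by the Newton equations. By (1.2), it lies in $(1-\beta)\,\mathcal C(1/t)$. Its gap is $\|x\|_u^2/t\le(1+\beta)^2\nu/t$. Since $(19/17)^2<5/4$, it belongs to $\mathcal N((1-\beta)^2/t)$.

Up to an additive constant, the normalized penalty potential of [13] is

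$$P_\rho(z)=\Omega(z)+\rho\ln\langle s,x\rangle .$$

On $\mathcal N(\mu)$, inequality (2.4) gives $\nu\mu\le\langle s,x\rangle\le\frac54\nu\mu$ and $0\le\Omega\le\nu\ln\frac54$. Hence, for $z\in\mathcal N(\mu)$ and $z_+\in\mathcal N(\mu/4)$,

$$P_{\nu/2}(z_+)-P_{\nu/2}(z)\le\nu\ln\tfrac54+\tfrac\nu2\ln\tfrac5{16}<-\tfrac\nu3. \tag{2.6}$$

Our task is therefore to pass cheaply from $\mathcal N(\mu)$ to $\mathcal N(\mu/4)$.

## 3 Lifting in a frozen metric

Fix $z=(x,s)\in\mathcal N(\mu)$. In each block choose coordinates which are orthonormal for $F_i''(x_i)$, and use the dual coordinates for $s_i$. Multiply also $c$, $s$ and $\mu$ by $\vartheta/\mu$. The definitions of Section 2 are invariant under these changes, and we obtain

$$F''(x)=I,\qquad F'(x)=-x,\qquad\mu=\vartheta,\qquad\langle s,x\rangle\le\tfrac54M,\quad\text{where } M\stackrel{\rm def}{=}\vartheta\nu. \tag{3.1}$$

Now (2.5) reads $s-x\in K^*$. Applying (1.2) in each block, we see that

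$$x+h\in K,\qquad s+h\in K^*\qquad\text{if }\|h\|_\infty\le1. \tag{3.2}$$

It follows that

$$\|u\|_1\le\langle s,u\rangle\quad(u\in K),\qquad\|v\|_1\le\langle v,x\rangle\quad(v\in K^*). \tag{3.3}$$

In particular, $\|s-x\|_1\le2\langle s,x\rangle\le\frac52M$.

We aim at the parameter value

$$\kappa=\left(\tfrac{33}{64}\right)^2\vartheta\in\left[\tfrac\vartheta4,\tfrac\vartheta3\right].$$

Let $\Pi=A^T(AA^T)^{-1}A$, computed in the new coordinates. For any $u\in\operatorname{int}K$, not necessarily satisfying $Au=b$, put

$$v=-\kappa F'(u),\qquad\zeta=u-v,\qquad r=\Pi(u+v-x-s)-(v-s). \tag{3.4}$$

With $h=u+v-x-s$ we have $u-r-x=(I-\Pi)h$ and $v+r-s=\Pi h$. Therefore

$$(u-r,\ v+r)\in\mathcal L. \tag{3.5}$$

We call this pair the *frozen lifting* of $u$, since it uses the metric at $x$ in place of the metric at $u$. It may lie outside the cones. If one block of $u$ changes, then only the same block of $v$ and $\zeta$ changes, and $r$ can be updated in $O(nd)$ operations.

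**Lemma 2.** *For every $u\in\operatorname{int}K$,*

$$\langle v+r,u-r\rangle=\kappa\nu+\langle r,\zeta\rangle-\|r\|^2, \tag{3.6}$$

$$\|\zeta\|_1+\|r\|^2\le\langle r,\zeta+s-x\rangle+\langle s,x\rangle+\kappa\nu. \tag{3.7}$$

**Proof:** Identity (3.6) follows from $\langle v,u\rangle=\kappa\nu$. By (2.2) and (3.5),

$$0\le\langle v+r-s,\,u-r-x\rangle=\langle v+r,u-r\rangle+\langle r,s-x\rangle+\langle s,x\rangle-\langle s,u\rangle-\langle v,x\rangle .$$

By (3.3), $\|\zeta\|_1\le\langle s,u\rangle+\langle v,x\rangle$. Substituting (3.6), we get (3.7). □

We will choose $u$ by prescribing $\zeta$ approximately. This is done separately in each block.

**Lemma 3.** *For any block $i$ and any vector $a$ of its dimension, we can find $u_i\in\operatorname{int}K_i$ with*

$$\|u_i+\kappa F_i'(u_i)-a\|\le\tfrac1{16} \tag{3.8}$$

*in $O(\sqrt\vartheta\,\ln(2+\|a\|))$ Newton steps. Each step takes one oracle call and $O(d^3)$ operations.*

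**Proof:** Consider the self-concordant functions $\psi_t(\xi)=\frac t2\|\xi-a\|^2+F_i(\xi)$, with Newton decrements $\lambda_t(\xi)$. Start from

$$t_0=(\kappa+50\|a\|^2)^{-1},\qquad\xi_0=x_i/\sqrt{t_0}.$$

By (1.1) and (3.1), $\psi_{t_0}'(\xi_0)=-t_0a$ and $\psi_{t_0}''(\xi_0)=2t_0I$. Hence $\lambda_{t_0}(\xi_0)\le\frac19$.

For $t'\ge t$ we have $\psi_{t'}'=\frac{t'}t\psi_t'-(\frac{t'}t-1)F_i'$ and $\psi_{t'}''\succeq\psi_t''\succeq F_i''$. Thus

$$\lambda_{t'}\le\tfrac{t'}t\lambda_t+\left(\tfrac{t'}t-1\right)\sqrt\vartheta .$$

If $\lambda_t\le\frac19$ and $t'/t\le1+\frac1{8\sqrt\vartheta}$, then $\lambda_{t'}\le\frac14$. By (1.5), one Newton step restores the bound $\frac19$. In this way we reach $t=1/\kappa$ within the announced number of steps.

Now fix $t=1/\kappa$. For an interior point $\xi$ with decrement $\lambda$, put $\eta=-\kappa F_i'(\xi)$ and

$$D=\|\xi-\eta-a\|=\kappa\|\psi_t'(\xi)\|.$$

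If $\|h\|\le1$, then $x_i\pm h\in K_i$. Since $\|x_i\|^2=\nu_i$, we get

$$\|h\|_\xi\le\tfrac12\left(\|x_i+h\|_\xi+\|x_i-h\|_\xi\right)\stackrel{(1.3)}{\le}\langle-F_i'(\xi),x_i\rangle\le\tfrac{\sqrt\vartheta}\kappa\|\eta\| .$$

Also $\|\eta\|^2\le\|\xi-\eta\|^2+2\kappa\nu_i$, and so $\|\eta\|\le\|a\|+D+\vartheta$. Therefore

$$D\le\kappa\lambda\|\psi_t''(\xi)\|^{1/2}\le\lambda\left(\sqrt\kappa+\sqrt\vartheta\,\|\eta\|\right)\le\lambda\sqrt\vartheta\,(1+\vartheta+\|a\|+D).$$

Continue the Newton steps until $\lambda\le[17\sqrt\vartheta(1+\vartheta+\|a\|)]^{-1}$. Each of them at least halves $\lambda$, so their number is within the stated bound. At the end $D\le(1+D)/17$, which gives (3.8). □

For $F_i(u_i)=-\ln u_i$ we can simply take $u_i=\frac12(a+\sqrt{a^2+4\kappa})$.

## 4 Long-step potential-reduction IPM

Let $p$ be the smallest integer such that

$$p\ge2,\qquad 2^p>171\,pM. \tag{4.1}$$

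Since $M\le\nu^2$, we have $p=O(\ln2\nu)$. Define

$$\Phi(\theta)=\frac1p\sum_i\|\theta_i\|^p,\qquad g(\theta_i)=\|\theta_i\|^{p-2}\theta_i .$$

Thus $g(\theta_i)$ is the $i$th block of $\Phi'(\theta)$.

The method accumulates the vectors $-r$ in a variable $\theta\in R^n$ and keeps $\zeta$ close to $\Phi'(\theta)$. To *refresh block $i$* means to do the following:

- store $\hat\theta_i=\theta_i$;
- compute $u_i$ by Lemma 3 with $a=g(\theta_i)$, and the corresponding $v_i$ and $\zeta_i$;
- set $w_i=1+\|\zeta_i\|$.

The scheme consists of an initialization and three stages, which are repeated.

**0. Initialization.** Take $\mu=\mu_0$ and $z=z_0\in\mathcal N(\mu_0)$.

**1. Scaling.** Pass to the normalization (3.1) and compute $\Pi$. Set $t=0$, $\theta=0$ and $\bar z=0$. Refresh all blocks and compute $r$ by (3.4).

**2. Correction.** Repeat the following steps.

a) Find the largest $\Delta\in[0,64-t]$ such that

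$$\|\theta_i-\Delta r_i-\hat\theta_i\|\le\frac1{20\,p\sqrt{w_i}},\qquad i=1,\dots,N. \tag{4.2}$$

b) Set

$$\theta:=\theta-\Delta r,\qquad\bar z:=\bar z+\tfrac\Delta{64}(u-r,\ v+r),\qquad t:=t+\Delta .$$

c) If $t=64$, go to Stage 3. Otherwise refresh the first block for which (4.2) was an equality, and update $r$.

**3. Averaging.** Form

$$z_+=\tfrac{32}{33}\bar z+\tfrac1{33}z. \tag{4.3}$$

Undo the normalization, replace $(z,\mu)$ by $(z_+,\mu/4)$, and return to Stage 1.

**Theorem 1.** *If $z\in\mathcal N(\mu)$, then Stage 2 terminates after at most $1920\,p\,\vartheta\nu$ refreshes, and $z_+\in\mathcal N(\mu/4)$.*

**Proof:** Consider any finite number of steps of Stage 2, and regard $t$ as time. Then $u,v,\zeta,r,w$ are piecewise constant. Interpolate $\theta$ linearly, so that it is continuous, $\theta(0)=0$ and $\dot\theta=-r$. By (4.2), at all times

$$\|\theta_i-\hat\theta_i\|\le\frac1{20\,p\sqrt{w_i}}. \tag{4.4}$$

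Denote

$$e=\zeta-\Phi'(\theta),\qquad W=\sum_iw_i=N+\|\zeta\|_1,\qquad J(t)=\int_0^t\left(W+\|r\|^2\right).$$

*Error of the postponed updates.* Let $\sigma=\max\{1,\|\hat\theta_i\|\}$. By (3.8),

$$\sigma^{p-2}\le\sigma^{p-1}=\max\{1,\|g(\hat\theta_i)\|\}\le w_i .$$

Every point $\xi$ of the ball (4.4) satisfies $\|\xi\|\le\sigma(1+\frac1{20p})$. Hence the Jacobian of $g$ on this ball has norm

$$(p-1)\|\xi\|^{p-2}\le p\exp(\tfrac1{20})\,w_i\le\tfrac54pw_i .$$

It follows that $\|g(\theta_i)-g(\hat\theta_i)\|\le\frac1{16}\sqrt{w_i}$. Adding the error (3.8), we obtain

$$\|e_i\|\le\tfrac18\sqrt{w_i},\qquad\|e\|^2\le\tfrac1{64}W,\qquad\langle r,e\rangle\le\tfrac1{16}\left(W+\|r\|^2\right). \tag{4.5}$$

*Main estimate.* Since $\frac d{dt}\Phi(\theta)=-\langle r,\zeta-e\rangle$, we have

$$\int_0^t\langle r,\zeta\rangle=-\Phi(\theta(t))+\int_0^t\langle r,e\rangle. \tag{4.6}$$

Note that $N+\langle s,x\rangle+\kappa\nu\le(1+\frac54+\frac13)M=\frac{31}{12}M$. Add $N$ to both sides of (3.7) and integrate. By (4.5) and (4.6), for $t\le64$,

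$$\Phi(\theta(t))+\tfrac{15}{16}J(t)\le\tfrac{31}{12}\cdot64M-\langle\theta(t),s-x\rangle .$$

Suppose that $\|\theta(t)\|_\infty\le2$. Since $\|s-x\|_1\le\frac52M$, the right-hand side is then at most $171M$. Therefore $\|\theta_i(t)\|^p\le171pM<2^p$ for all $i$. So the continuous function $\|\theta(t)\|_\infty$, which starts at zero, never takes the value 2. We conclude that, throughout the process,

$$\|\theta(t)\|_\infty<2,\qquad J(t)\le\tfrac{16}{15}\cdot171M\le192M. \tag{4.7}$$

*Number of refreshes.* Between two consecutive refreshes of block $i$, the weight $w_i$ is constant, and $\theta_i$ moves from the center of the ball (4.4) to its boundary. Hence the integral of $\sqrt{w_i}\,\|r_i\|$ over this period is at least $\frac1{20p}$. The number of refreshes made in Stage 2 is therefore at most

$$20p\int_0^t\sum_i\sqrt{w_i}\,\|r_i\|\ \le\ 10p\,J(t)\ \stackrel{(4.7)}{\le}\ 1920\,pM .$$

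This holds for every finite part of the process, and every step with final time below 64 makes a refresh. Thus Stage 2 terminates.

*The new point.* By (3.5), $\bar z$ and $z_+$ belong to $\mathcal L$. Denote by $\bar u,\bar v,\bar r$ the averages of $u,v,r$ over $[0,64]$. Then

$$\bar z=(\bar u-\bar r,\ \bar v+\bar r),\qquad(\bar u,\bar v)\in\mathcal C(\kappa),\qquad\|\bar r\|_\infty=\tfrac1{64}\|\theta(64)\|_\infty\le\tfrac1{32}.$$

By (3.2), the pair $(x-32\bar r,\ s+32\bar r)$ lies in $K\times K^*$. Hence

$$z_+=\tfrac{32}{33}\left[(\bar u,\bar v)+\tfrac1{32}(x-32\bar r,\ s+32\bar r)\right]\in\tfrac{32}{33}\,\mathcal C(\kappa)\stackrel{(2.3)}{=}\mathcal C(\vartheta/4).$$

It remains to estimate the gap. Write $\bar z=(\bar x,\bar s)$. Convexity of the gap on $\mathcal L$, together with (3.6), (4.6) and $\Phi\ge0$, gives

$$\langle\bar s,\bar x\rangle\le\kappa\nu+\frac1{64}\int_0^{64}\left(\langle r,e\rangle-\|r\|^2\right)\le\kappa\nu+\frac1{256}\int_0^{64}\|e\|^2\stackrel{(4.5),(4.7)}{\le}\kappa\nu+\frac{3M}{256}.$$

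Using convexity again, we get

$$\langle s_+,x_+\rangle\le\frac{32}{33}\left(\kappa\nu+\frac{3M}{256}\right)+\frac1{33}\cdot\frac54M\le\frac M4\left(\frac{33}{32}+\frac3{64}+\frac5{32}\right)<\frac54\cdot\nu\cdot\frac\vartheta4 .$$

Since $\mu=\vartheta$ in our normalization, $z_+\in\mathcal N(\mu/4)$. □

We can now state the main result.

**Theorem 2.** *Let $z_0\in\mathcal N(\mu_0)$ be given together with $\mu_0$, and let $\epsilon\in(0,\frac12]$. Every iteration of the method decreases $P_{\nu/2}$ by at least $\nu/3$. After $\lceil\log_4\frac5{4\epsilon}\rceil$ iterations we have a strictly feasible pair with $\langle s,x\rangle\le\epsilon\langle s_0,x_0\rangle$. One iteration takes $O(\vartheta^{3/2}\nu\ln^22\nu)$ oracle calls and*

$$O\left(n^\omega+d\,\vartheta\,\nu\,n\ln2\nu+d^3\vartheta^{3/2}\nu\ln^22\nu\right) \tag{4.8}$$

*operations. In particular, if $d$ and $\vartheta$ are bounded, the total number of operations and oracle calls is*

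$$O\left((n^\omega+n^2\ln n)\ln\tfrac1\epsilon\right). \tag{4.9}$$

**Proof:** By Theorem 1, the $k$th iterate belongs to $\mathcal N(4^{-k}\mu_0)$. The statements on the potential and the gap follow from (2.6) and the inequality $\langle s_0,x_0\rangle\ge\nu\mu_0$.

In Stage 1, factoring the blocks of $F''(x)$ takes $N$ oracle calls and $O(Nd^3)$ operations. Transforming $A$ and computing $\Pi$ and the first vector $r$ takes $O(n^\omega)$ operations.

Stages 1 and 2 together make $O(pM)$ refreshes. By (4.7), Lemma 3 is always applied with $\|a\|\le2^{p-1}$. So a refresh needs $O(p\sqrt\vartheta)$ oracle calls and $O(d^3p\sqrt\vartheta)$ operations, including the changes of coordinates.

Step a) amounts to solving at most $N$ scalar quadratic equations. Together with Step b) it costs $O(n)$ operations. The update of $r$ costs $O(nd)$. Summing these estimates gives (4.8). For bounded $\vartheta$ we have $\nu=O(n)$, and (4.9) follows. □

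By (4.8), the cost of an iteration remains $n^{\omega+o(1)}$ if $d$ and $\vartheta$ grow as $n^{o(1)}$.

## 5 Infeasible start and complementarity problems

Theorem 2 needs a well centered starting point. The usual device of an artificial variable and a bounding constraint provides one, as soon as we have a bound on some optimal solution. No strict feasibility is required.

**Theorem 3.** *Let $d$ and $\vartheta$ be bounded. Suppose that we know $x_0\in\operatorname{int}K$ such that $x_0-x^*\in K$ for some optimal solution $x^*$ of the primal problem in (2.1). Let $C>0$ satisfy $C\ge\|c\|_{x_0}^*$, and let $\epsilon\in(0,\frac12]$. Then a deterministic method finds $x\in K$ with*

$$\langle c,x\rangle\le f^*+\epsilon C,\qquad Ax-b=\tau(Ax_0-b),\qquad0\le\tau\le\epsilon,$$

*in $O((n^\omega+n^2\ln n)\ln\frac n\epsilon)$ operations and oracle calls.*

**Proof:** Put $\mu_0=5C\nu/\epsilon$ and $s_0=-\mu_0F'(x_0)$. Consider the problem

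$$\begin{aligned}\min_{x,\tau,\xi}\quad&\langle c,x\rangle+\mu_0\tau\\ \text{s.t.}\quad&Ax+\tau(b-Ax_0)=b,\\&\langle s_0-c,x\rangle+\xi=\mu_0+\langle s_0-c,x_0\rangle,\\&x\in K,\quad\tau\ge0,\quad\xi\ge0,\end{aligned} \tag{5.1}$$

with the barrier $F(x)-\ln\tau-\ln\xi$. Its constraint operator is surjective. The point $(x_0,1,\mu_0)$ is feasible, and the multipliers $(0,-1)$ give the dual slack $(s_0,\mu_0,1)$. This pair lies on the central path and has gap $(\nu+2)\mu_0$. By Theorem 2, we reach a gap of at most $\epsilon C$ in $O(\ln\frac n\epsilon)$ iterations.

Denote $\ell(x)=\langle-F'(x_0),x\rangle$. By (1.3), $|\langle c,x\rangle|\le C\ell(x)$ on $K$. Also $\ell(x^*)\le\ell(x_0)=\nu$. For $x=x^*$ and $\tau=0$, the second constraint of (5.1) gives $\xi\ge\mu_0-2C\nu>0$. Hence the optimal value of (5.1) is at most $f^*$, and the computed point satisfies

$$\langle c,x\rangle+\mu_0\tau\le f^*+\epsilon C .$$

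The second constraint also gives $(\mu_0-C)\ell(x)\le\mu_0+(\mu_0+C)\nu$. Since $C\le\mu_0/5$, we get $\ell(x)\le3\nu$. Therefore

$$\mu_0\tau\le C\nu+3C\nu+\epsilon C\le5C\nu,$$

that is, $\tau\le\epsilon$. □

For $K=R^n_+$, take $x_0=R\mathbf 1$, where $\mathbf 1$ is the vector of all ones. This gives a deterministic counterpart of the main theorem of [3].

**Corollary 1.** *Let $A$ have full row rank, and let the linear program $\min\{\langle c,x\rangle:Ax=b,\ x\ge0\}$ have an optimal solution whose entries are bounded by a known $R>0$. For $\epsilon\in(0,\frac12]$, a point $x\ge0$ with*

$$\langle c,x\rangle\le f^*+\epsilon R\|c\|,\qquad\|Ax-b\|\le\epsilon\|RA\mathbf 1-b\|$$

*can be found deterministically in $O((n^\omega+n^2\ln n)\ln\frac n\epsilon)$ operations.*

The method also applies to monotone complementarity problems.

**Theorem 4.** *Let $Q$ be an $n\times n$ matrix, not necessarily symmetric, with $\langle Qh,h\rangle\ge0$ for all $h$. Let $q\in R^n$, and define $\mathcal N(\mu)$ using $\mathcal L=\{(x,Qx+q):x\in R^n\}$. Given $\mu_0$ and $z_0\in\mathcal N(\mu_0)$, all conclusions of Theorem 2 hold for the problem*

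$$s=Qx+q,\qquad x\in K,\qquad s\in K^*,\qquad\langle s,x\rangle=0,$$

*provided that the formula for $r$ in (3.4) is replaced by $r=u-(I+Q)^{-1}(u+v-q)$, with $Q$ and $q$ taken in the normalization (3.1).*

**Proof:** The normalization preserves monotonicity of $Q$. Hence (2.2) holds, and $G=I+Q$ is nonsingular. The matrix $G^{-1}=(G^TG)^{-1}G^T$ is computed in $O(n^\omega)$ operations. The new formula gives $v+r=Q(u-r)+q$, which is (3.5). After a change of one block, $r$ is again updated in $O(nd)$ operations. The proofs in Sections 3 and 4 use the affine space $\mathcal L$ only through (2.2) and (3.5). □

We finish with the limits of these results. They confirm that the choice $\rho=\nu/2$ suggested in [13] is profitable for products of small cones. They do so with a new correction stage, and give no improved bound for the damped Newton correction of [13]. Estimate (4.8) grows polynomially with $d$ and $\vartheta$, so it does not yield matrix multiplication time for one large semidefinite block. The projector is stored as a dense matrix, and neither sparsity nor a small number of constraints is exploited. Finally, we count operations in exact real arithmetic. We have not analyzed the bit complexity or tested the method numerically.
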